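# On Bregman Proximal Point Subgradient Methods of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman proximal point subgradient method follows the mirror flow to second order, and its convergence guarantee requires relative smoothness and a step $\lambda\le 1/L$. We construct multistage versions of every order that need neither restriction. Their coefficients do not depend on the kernel. For every Legendre kernel and every closed convex objective that is bounded below and finite at some interior point of the kernel's domain, they are well defined and have a last-iterate $O(1/N)$ rate. High order costs only an absolute constant: with proximal steps of size at most $\lambda$, every order is compatible with the bound $(2+\varepsilon)D_h(u,x_0)/((\lambda+1/L)n)$ after full iterations totalling $n$ oracle calls. This includes nonsmooth objectives ($L=\infty$) and explicit gradient methods ($\lambda=0$, $L<\infty$). For nonsmooth objectives and order at least seven, no method of this form satisfying the underlying one-step inequality can lower the constant $2$ below $4/3$. The number of stages per iteration is large and is not optimized.

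## 1 Preliminaries

### 1.1 Bregman divergence

**Definition 1 (Legendre kernel)** [2] A kernel is a proper lsc convex function $h$ on $\mathbb R^d$ that is essentially smooth and is strictly convex on $\Omega=\operatorname{int}\operatorname{dom}h$. Its divergence is
$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle,\qquad x\in\Omega .$$

For each $x\in\Omega$, the function $D_h(\cdot,x)$ is coercive [3].

**Definition 2 (Relative smoothness)** [4] A convex function $f$ is $L$-smooth relative to $h$ if $\operatorname{dom}h\subseteq\operatorname{dom}f$ and $Lh-f$ is convex on $\operatorname{dom}h$.

Such an $f$ is differentiable on $\Omega$, and $f(u)\le f(x)+\langle\nabla f(x),u-x\rangle+LD_h(u,x)$ for $x\in\Omega$.

### 1.2 Problem setup

The task is to minimize $f$ over $\operatorname{dom}h$. Let $L\in(0,\infty]$.

**Assumption 1**

- $h$ is a Legendre kernel.
- $f$ is proper, lsc, convex and bounded below on $\operatorname{dom}h$, and $\operatorname{dom}f\cap\Omega\ne\emptyset$.
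- If $L<\infty$, then $f$ is $L$-smooth relative to $h$.

Write $\mathcal F_L$ for the class of these pairs $(f,h)$, in all dimensions. The class $\mathcal F_\infty$ imposes no smoothness and contains every $\mathcal F_L$. Comparison points $u$ range over $\operatorname{dom}f\cap\operatorname{dom}h$.

### 1.3 Method

A *method* is a lower triangular $s\times s$ matrix $A=(a_{ij})$ with nonnegative diagonal. On $\mathcal F_\infty$ we require a positive diagonal. Let $A_i$ be its $i$th row, $t_i$ the sum of that row, and $e_i$ the $i$th unit row. We assume that its *step* $\tau=t_s$ is positive. Inequalities between rows are entrywise.

> **Algorithm 1: Multistage Bregman proximal point subgradient method**
>
> Input: $(f,h)\in\mathcal F_L$, $x_0\in\Omega$, a method $A$. Output: $x_N$.
>
> For $k=0,\dots,N-1$, put $x=x_k$ and compute, for $i=1,\dots,s$,
> $$y_i=\arg\min_u\Big\{a_{ii}f(u)+\sum_{j<i}a_{ij}\langle g_j,u\rangle+D_h(u,x)\Big\},$$
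> together with the subgradient $g_i\in\partial f(y_i)$ for which
> $$\nabla h(y_i)=\nabla h(x)-\sum_{j\le i}a_{ij}g_j. \tag{1}$$
> Set $x_{k+1}=x^+=y_s$.

Each stage counts as one oracle call. If $a_{ii}>0$, it is a proximal step of size $a_{ii}$ with a linear term added. If $a_{ii}=0$, it is a mirror step followed by a gradient evaluation. A solution of (1) is unique when it exists. The method is *well defined on* $\mathcal F_L$ if solutions exist for every pair in the class and every $x\in\Omega$.

Equation (1) is a Runge–Kutta discretization of the mirror flow $\frac{d}{dt}\nabla h(x)=-\nabla f(x)$. The method has *order* $p$ if the tableau $A/\tau$, with its last row as weights, has classical order at least $p$. For smooth data with $\nabla^2h\succ0$, one iteration of $\sigma A$ then reproduces the flow at time $\sigma\tau$ up to $O(\sigma^{p+1})$.

The guarantee we seek is the *proximal inequality*
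$$\tau\big(f(x^+)-f(u)\big)\le D_h(u,x)-D_h(u,x^+)\qquad\text{for all }u. \tag{PI}$$
The Bregman proximal point method $A=(\tau)$ satisfies it [5]. Under (PI), objective values and divergences from minimizers in $\operatorname{dom}h$ are nonincreasing. Telescoping shows that a composition of methods satisfying (PI) also satisfies it. In particular,
$$f(x_N)-f(u)\le\frac{D_h(u,x_0)}{N\tau}.$$
If $A$ satisfies (PI) on $\mathcal F_L$, so does $\sigma A$ for $0<\sigma\le1$, as one sees by rescaling $f$.

### 1.4 Results and earlier work

**Theorem 1 (Convergence rate at every order)** *Let $p\ge2$, $\varepsilon>0$, $L\in(0,\infty]$ and $\lambda\ge0$, with $\lambda+1/L>0$. There is a method of order $p$, depending only on these parameters, with*
$$a_{ii}\le\lambda\quad\text{for all }i,\qquad \tau\ge\frac{s(\lambda+1/L)}{2+\varepsilon},$$
*that is well defined and satisfies (PI) on $\mathcal F_L$. Thus, after $n=Ns$ oracle calls,*
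$$f(x_N)-f(u)\le\frac{(2+\varepsilon)\,D_h(u,x_0)}{(\lambda+1/L)\,n}.$$

**Theorem 2 (Limits on the step)** *Every method with $a_{ii}\le\lambda$ that is well defined on $\mathcal F_L$ has $\tau\le s(\lambda+1/L)$. If moreover $L=\infty$, the order is at least $7$, and (PI) holds on $\mathcal F_\infty$, then $\tau\le\frac34s\lambda$.*

Our starting point is the BPPSG method of Xu [1], whose rows are $(\lambda,0)$ and $(2\lambda,0)$. It is the implicit midpoint rule. For $\lambda\le1/L$, Xu proves the bound $D_h(x_*,x_0)/(\lambda(2N+1))$ after $N+1$ proximal calls. At $\lambda=1/L$, Theorem 1 matches this within a factor $2+\varepsilon$ at every order. At $\lambda=0$, it matches the rate of the Bregman gradient method within the same factor. That rate is optimal up to a constant in the model of Dragomir, Taylor, d'Aspremont and Bolte [6].

The usual way to obtain guarantees valid in every geometry is to write a scheme as a convex combination of Euler steps [8]. This approach has well-known barriers. Without a step restriction it allows only order one [9]. With a step restriction it allows order at most six, or four for explicit schemes [10]. From order two on, the step is at most $2s$ times the Euler limit. This last bound is proved in [11] for diagonally implicit schemes and in [12] in general; see also [13]. We avoid these barriers by using the convexity of $f$ to control negative coefficients.

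For gradient flows in Hilbert space, Zaitzeff, Esedoğlu and Garikipati [14] built unconditionally energy-decreasing schemes of orders two and three from proximal steps. See [15] for recent variational constructions. Here we require the stronger inequality (PI), for all kernels at once, and we control the oracle cost.

## 2 Convergence rate through PEP

### 2.1 PEP formulation

Performance estimation (PEP) derives bounds from weighted sums of interpolation inequalities [7, 6, 1]. Set
$$r_j(u)=f(u)-f(y_j)-\langle g_j,u-y_j\rangle .$$
For $0\le\mu\le1/L$, we use the inequalities
$$r_j(u)\ge0,\qquad D_h(u,y_j)-\mu r_j(u)\ge0. \tag{2}$$
Their weights can be chosen one row at a time.

**Definition 3 (Certificate)** Let $H=A+\mu I$. A $\mu$-certificate for stage $i$ consists of numbers $\nu_{ij}\ge0$, $1\le j<i$, such that
$$A_i-a_{ii}e_i\le\sum_{j=1}^{i-1}\nu_{ij}H_j,\qquad \nu_{i0}:=1-\sum_{j=1}^{i-1}\nu_{ij}\ge0,\qquad m_i:=t_i-\sum_{j=1}^{i-1}\nu_{ij}t_j\ge0. \tag{3}$$
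The method is *$\mu$-admissible* if every stage has one. We also put $H_0=0$ and $t_0=0$.

Equality in the first condition would give a Shu–Osher representation [8]. The inequality allows any coefficient to be lowered, provided that $m_i$ stays nonnegative.

**Theorem 3 (Criterion for well-definedness)**

*(a) Suppose that $\mu=0$ or $0<\mu<1/L$. Every $\mu$-admissible method is well defined on $\mathcal F_L$.*

*(b) Suppose that $A_i-A_j\ne a_{ii}(e_i-e_j)$ whenever $1\le j<i$. If $A$ is well defined on $\mathcal F_L$, it is $(1/L)$-admissible. If it also satisfies (PI) on $\mathcal F_L$, then $A_s\ge0$.*

The hypothesis of (b) only excludes repeated stages. Indeed, equality gives $y_i=y_j$ and $g_i=g_j$ by uniqueness. Stage $i$ can then be deleted after adding column $i$ to column $j$; if $i=s$, one stops at stage $j$. This preserves the output, step, order and remaining diagonal entries.

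For BPPSG, (3) requires $2\lambda\le\lambda+1/L$. So its restriction $\lambda\le1/L$ is needed even for the iterates to exist throughout $\mathcal F_L$.

### 2.2 Upper bound through duality

*Proof of Theorem 3(a).* Suppose that the stages before $i$ exist. Up to a constant, stage $i$ minimizes
$$\Theta_i(u)=D_h(u,x)+t_if(u)-\sum_{k<i}a_{ik}r_k(u).$$
Put $\psi_j=\Theta_j(y_j)$. Every computed stage satisfies
$$D_h(u,x)+t_jf(u)-\sum_{k\le j}a_{jk}r_k(u)=\psi_j+D_h(u,y_j). \tag{4}$$
Indeed, both sides are $h$ plus an affine function. Their slopes agree by (1), and their values agree at $y_j$.

Multiply (4) by $\nu_{ij}$ and sum. By (3) and $r_k\ge0$,
$$\Theta_i(u)\ge\nu_{i0}D_h(u,x)+m_if(u)+\sum_{j=1}^{i-1}\nu_{ij}\big[\psi_j+D_h(u,y_j)-\mu r_j(u)\big]. \tag{5}$$
We have $D_h(u,y_j)-\mu r_j(u)\ge(1-\mu L)D_h(u,y_j)$, reading $\mu L=0$ when $\mu=0$. Since $f$ is bounded below, $\Theta_i$ is coercive and has a minimizer $y_i$.

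The subdifferential sum rule applies because $\operatorname{dom}f\cap\Omega\ne\emptyset$. It gives $\partial h(y_i)\neq\emptyset$. Essential smoothness then yields $y_i\in\Omega$, and (1) follows. ∎

Evaluating (5) at $y_i$ gives
$$\psi_i\ge\sum_{j=1}^{i-1}\nu_{ij}\psi_j+\nu_{i0}D_h(y_i,x)+m_if(y_i). \tag{6}$$

**Proposition 1 (Last iterate)** *Let $A$ be $\mu$-admissible, with $\mu$ as in Theorem 3(a), and let $A_s\ge0$. The following hold on $\mathcal F_L$.*

*(a) If $m_i\le\tau\nu_{i0}$ for $i<s$ and $m_s>0$, then $A$ satisfies (PI).*

*(b) Let $A'$ be a well-defined method with step $T$ that satisfies (PI). If $m_i\le T\nu_{i0}$ for all $i$, then $A$ followed by $A'$ satisfies (PI).*

*Proof.* Let $z$ be the final point, with $z=y_s$ and $T=0$ in case (a). Subtract a constant from $f$ so that $f(z)=0$, and put $\bar T=\tau+T$. In both cases $D_h(u,y_s)+Tf(u)\ge D_h(u,z)$. Together with (4) for $j=s$ and $A_s\ge0$, this gives
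$$D_h(u,x)+\bar Tf(u)\ge\psi_s+D_h(u,z). \tag{7}$$
It remains to show that $\psi_s\ge0$.

Whenever $m_i\le\bar T\nu_{i0}$, inequality (6) and inequality (7) at $u=y_i$ yield
$$\psi_i\ge\sum_{j=1}^{i-1}\nu_{ij}\psi_j+\frac{m_i}{\bar T}\psi_s .$$
By induction, $\psi_i\ge t_i\psi_s/\bar T$, for $i<s$ in case (a) and for $i\le s$ in case (b).

In case (b), take $i=s$ and use $\tau<\bar T$. In case (a), we have $f(y_s)=0$, so (6) gives $\psi_s\ge(1-m_s/\tau)\psi_s$ with $m_s>0$. Either way $\psi_s\ge0$. ∎

**Example.** Consider
$$A=\tau\begin{pmatrix}1&0&0\\-5/3&2&0\\0&3/4&1/4\end{pmatrix}.$$
This method has order two. Take zero weights for its first two stages and $(\nu_{31},\nu_{32})=(5/8,3/8)$. Proposition 1(a) applies with $\mu=0$. Three proximal calls therefore give second order and (PI) on $\mathcal F_\infty$, for every $\tau>0$.

### 2.3 Necessity through interpolation

*Proof of Theorem 3(b).* Put $\mu=1/L$. Call $(f,h)$ *regular* if $f$ and $\varphi=h-\mu f$ are finite, differentiable and strictly convex on $\mathbb R^d$, and $f$ is bounded below. Regular pairs belong to $\mathcal F_L$.

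*Adding a coordinate.* Suppose that a regular pair gives points $x,y_1,\dots,y_k$ that are distinct, except that $y_j=x$ when $A_j=0$. Assign any number $\gamma(y)$ to each of these points, and write $\gamma_j=\gamma(y_j)$.

Embed the points in $\mathbb R^{d+1}$ with last coordinate zero. Append $\gamma(y)$ to the gradient of $f$ at $y$. Append $-\sum_lH_{jl}\gamma_l$ to the gradient of $\varphi$ at $y_j$, and $-\mu\gamma(x)$ at $x$. These prescriptions are consistent. They preserve (1), and the last coordinate of $\nabla h(x)$ is zero. The strict convexity inequalities between the points are unchanged.

We interpolate each set of data by a smoothed maximum, in the spirit of [6]. Subtract the values and gradients of $\epsilon\sqrt{1+\|u\|^2}$, with $\epsilon$ small enough to keep the inequalities strict. Take the maximum of the resulting tangent affine functions, including a very negative constant in the case of $f$. This maximum is affine near each data point. Convolve it with a narrow symmetric mollifier, and add $\epsilon\sqrt{1+\|u\|^2}$ back.

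The result is a regular pair with the prescribed stages. Along the positive new axis, the asymptotic slope of $\varphi$ is at most its largest appended number plus $\epsilon$. That of $f$ is at most $\max(0,\max\gamma)+\epsilon$.

*Separating the stages.* We claim that for each $k$ some regular pair has points as above, with linearly independent gradients of $f$ at the distinct points. For $k=0$, choose $\nabla f(x)\ne0$.

Given such a pair for $k$, the point $y_{k+1}$ exists by hypothesis. If $y_{k+1}=y_j$ with $j\le k$, then (1) and independence give the excluded row identity. If $y_{k+1}=x$ and $x$ is not an earlier stage, they give $A_{k+1}=0$, which is allowed. Otherwise $y_{k+1}$ is a new point. Adding a coordinate with $\gamma$ its indicator function restores independence.

*Admissibility.* Suppose that stage $i$ has no certificate. By separation, there are $\rho\in\mathbb R^{i-1}_+$ and $\alpha\ge0$ with
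$$\sum_{k<i}a_{ik}\rho_k-\alpha t_i>M:=\max_{0\le j<i}\Big(\sum_{k<i}H_{jk}\rho_k-\alpha t_j\Big).$$
Add a coordinate with $\gamma_k=\alpha-\rho_k$ for $k<i$, and with $\gamma(x)=\alpha$ if $x$ is not one of these stages.

The asymptotic slopes of $f$ and $\varphi$ are at most $\alpha+\epsilon$ and $M-\mu\alpha+\epsilon$. The objective of stage $i$ therefore has asymptotic slope at most
$$M+\alpha t_i-\sum_{k<i}a_{ik}\rho_k+O(\epsilon)<0.$$
It has no minimizer, a contradiction.

*The last row.* Use all $s$ stages, and let $\gamma$ be minus the indicator of $y_k$. For $u=(0,\zeta)$ with $\zeta\to\infty$, (PI) gives $0\le\text{const}+(a_{sk}+\tau\epsilon)\zeta$. Since $\epsilon$ is arbitrarily small, $a_{sk}\ge0$. ∎

## 3 Methods of every order

### 3.1 Order conditions

We use Butcher's order conditions [17] in the following form. Consider vectors $w$ indexed by rooted trees with at most $p$ vertices. At each tree, let $\Phi(w)$ be the product of the coordinates of $w$ at the subtrees attached to its root. The empty product is $1$.

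Let $E'=\Phi(E)$ with $E(0)=0$. At a tree with $j$ vertices, $E'(t)$ is a multiple of $t^{j-1}$. Define
$$w_i=\sum_{k\le i}a_{ik}v_k,\qquad v_k=\Phi(w_k).$$
Then *$A$ has order $p$ if and only if $w_s=E(\tau)$.*

Each coordinate of $\Phi$ depends only on smaller trees. Hence its flow is defined for all times. Also, $w=z+a\Phi(w)$ has a unique solution, which is polynomial in $(z,a)$ and is reached by finitely many fixed-point iterations.

### 3.2 A direct construction

**Proposition 2 (Every order)** *Let $p\ge2$.*

*(a) There is a method $A$ of order $p$ and step $1$ such that, for every $\tau>0$, the method $\tau A$ is well defined and satisfies (PI) on $\mathcal F_\infty$.*

*(b) There are $c_p>0$ and a method $A$ of order $p$, step $1$ and zero diagonal for which the same holds on $\mathcal F_L$ whenever $\tau L<c_p$.*

The construction is a damped form of deferred correction [16].

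*Proof.* Certificates are unchanged when $A$ and $\mu$ are scaled together, so we take $\tau=1$. Write $\nu\cdot t=\sum_{j\ge1}\nu_jt_j$. The conditions $0\le m_i\le\nu_{i0}$ become
$$\nu\cdot t\le t_i,\qquad \nu\cdot(1-t)\le1-t_i. \tag{8}$$

(a) Take a right Radau quadrature rule on $[0,1]$ with $M\ge2$ nodes that is exact in degree $p-1$. Its nodes satisfy $0<\xi_1<\dots<\xi_M=1$, and its weights $\beta_r$ are positive. Put
$$\theta=\frac{p}{\min(\beta_M,\,1-\xi_{M-1})},\qquad C_{p-1}=\{\xi_1,\dots,\xi_{M-1}\},\qquad C_{k-1}=\{c\xi_r:c\in C_k,\ r\le M\}.$$
The first row is $A_1=e_1$, and we write $e_{0,c}=e_1$ for all $c$. For $k=1,\dots,p-1$ and $c\in C_k$, add a stage with row
$$A_{k,c}=c\sum_{r=1}^M\beta_re_{k-1,c\xi_r}+\theta(e_{k,c}-e_{k-1,c}). \tag{9}$$
Its row sum is $c$. The last row is $A_s=\sum_{r<M}\beta_re_{p-1,\xi_r}+\beta_Me_s\ge0$.

*Order.* We claim that $v_{k,c}=E'(c)$ on trees with at most $k+1$ vertices. This is clear for $k=0$. Given the claim for $k-1$, we show by induction on $j\le k$ that $w_{k,c}=E(c)$ on trees with $j$ vertices. On such trees, both $v_{k,c}$ and $v_{k-1,c}$ equal $E'(c)$. The $\theta$-term in (9) therefore vanishes, and the quadrature gives $E(c)$. Applying $\Phi$ proves the claim. The same induction for the last row gives $w_s=E(1)$.

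*Certificates.* Take $\mu=0$, and define nonnegative weight vectors
$$\sigma_{0,c}=e_1,\qquad \sigma_{k,c}=\sigma_{k-1,c}+e_{k,c}/\theta .$$
By (9) and induction,
$$\sigma_{k,c}A\ge e_{k,c},\qquad \sigma_{k,c}\cdot t=1+\frac{kc}{\theta},\qquad \sigma_{k,c}\cdot(1-t)=\frac{k(1-c)}{\theta}.$$
For stage $(k,c)$, use $\nu=c\sum_{r<M}\beta_r\sigma_{k-1,c\xi_r}$. Since $\theta\ge c\beta_M$, the row $\nu A$ dominates the off-diagonal part of (9). Moreover,
$$\nu\cdot t\le c(1-\beta_M)(1+p/\theta)\le c,\qquad \nu\cdot(1-t)\le p/\theta\le1-c,$$
which is (8).

For the last stage, use $\nu=\sum_{r<M}\beta_r\sigma_{p-1,\xi_r}$. Its total weight is at most $1-\beta_M^2$. As all $t_j\le1$, we get $m_s>0$. Theorem 3(a) and Proposition 1(a) apply.

(b) Take a Gauss rule exact in degree $p-1$, so that $\xi_M<1$. Let $C_{p-1}$ contain all its nodes. Use $A_1=0$, the rows (9) without the $\theta$-term, and $A_s=\sum_r\beta_re_{p-1,\xi_r}$. The order is $p$ by the same induction.

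Put $c_p=1-\xi_M$ and $\mu=1/c_p$, and give stage $i$ the weights $\nu=A_i/\mu$. Since $A\ge0$, we have $\nu H\ge A_i$. The total weight is $c_pt_i$, and $t_i\le\xi_M$ for $i<s$. This gives (8) for $i<s$, as well as $\nu_{s0}>0$ and $m_s>0$. ∎

### 3.3 Two sweeps suffice

The methods of Proposition 2 advance very little per oracle call. The next construction removes this loss. It makes one inaccurate sweep across the time interval, adds a few short runs that supply every possible correction to the order conditions, and then makes one accurate sweep.

**Proposition 3 (Efficient block)** *Let $p\ge2$, $\varepsilon>0$ and $\lambda,\mu\ge0$, with $\lambda+\mu>0$. There is a $\mu$-admissible method of order $p$ with*
$$a_{ii}=\lambda\ \text{ and }\ \nu_{i0}>0\ \text{ for all }i,\qquad A_s\ge0,\qquad \tau\ge\frac{s(\lambda+\mu)}{2+\varepsilon}.$$

Let $\mathcal B$ be the smallest linear subspace with $\Phi(\mathcal B)\subseteq\mathcal B$, and let $K=\dim\mathcal B$. This space is invariant under the flow of $\Phi$. It contains $E(t)$, $E'(t)$, and the vectors $w_i,v_i$ of every method.

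**Lemma 1 (Short runs span $\mathcal B$)** *For each $\gamma>0$ there are points $P_0=E(1),P_1,\dots,P_K$ such that the vectors $P_l-P_0$, $l\ge1$, form a basis of $\mathcal B$. Each $P_l$, $l\geq 1$, is reached by following the flow of $\Phi$ for a time $\gamma_l\in(0,\gamma/K]$ from a point of $\operatorname{conv}\{P_0,\dots,P_{l-1}\}$.*

*Proof.* Suppose that $P_0,\dots,P_{l-1}$ have been chosen and that $V=\operatorname{span}\{P_j-P_0:j<l\}\ne\mathcal B$.

Assume that $\Phi$ maps their convex hull into $V$. Being polynomial, it then maps all of $P_0+V$ into $V$. This affine space is therefore invariant under the flow in both time directions. It contains $E(0)=0$, so it equals $V$. Hence $\Phi(V)\subseteq V$, contradicting the minimality of $\mathcal B$.

Thus $\Phi(P)\notin V$ for some $P$ in the hull. Flowing from $P$ for a small positive time gives $P_l\notin P_0+V$. ∎

*Proof of Proposition 3.* Fix $\gamma\in(0,1)$, let $J$ be a large integer, and put $\delta=1/J$. By scaling, we may keep the ratio $\lambda:\mu$ fixed and assume that
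$$\kappa:=\lambda+\mu=(1+\gamma)\delta .$$
Constants in $O(\cdot)$ are independent of $J$ and of the stage. For a row $z$, write $[z]=\sum_kz_kv_k$, and let $|z|$ be the sum of its entries.

*Step 1: quadrature.* Let $c_i=\lambda+(i-1)\delta$ for $1\le i\le J$, and let $\tau=c_J=1+O(\delta)$. There are weights $b_j=\delta+O(\delta^2)$ such that
$$\sum_{j<J}b_jF(c_j)+\lambda F(\tau)=\int_0^\tau F(t)\,dt\qquad\text{for all polynomials of degree}<p. \tag{10}$$
To find them, set $b_j=\delta(1+\pi(c_j))$ with $\deg\pi<p$. The linear system for the coefficients of $\pi$ has right side $O(\delta)$. Its matrix tends to the invertible Gram matrix of the monomials on $[0,1]$.

*Step 2: preliminary stages.* We introduce $S$ preliminary stages, and mark their rows and vectors with primes. Stage $i$ has a *base row* $z_i\ge0$, a *length* $d_i$, and an *end row* $z_i+d_ie_i'$. With $\omega=1+\delta^2$, its row in the method is
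$$A_i'=\omega^{S+1-i}z_i+\lambda e_i'.$$
In a *run* of stages, each base row after the first is the preceding end row.

The first run starts from the zero row and has lengths $b_1,\dots,b_{J-1}$. Put $B_i'=\sum_{j<i}b_je_j'$. The last end row of this run is $R_0=B_J'$.

For $l=1,\dots,K$, add a run of $\lceil\gamma_l/\delta\rceil$ stages of length $\delta$. It starts from the convex combination of $R_0,\dots,R_{l-1}$ with the coefficients used in Lemma 1. Call its last end row $R_l$. Thus $S\le(1+\gamma)J+K$ and $\omega^S=1+O(\delta)$. For large $J$, we have $\omega^Sd_i\le\kappa$ for every $i$.

The first stage has the zero certificate. Every other base row is a convex combination $z_i=\sum_{j<i}\alpha_j(z_j+d_je_j')$, and we take $\nu_{ij}=\alpha_j\omega^{j-i}$. These weights sum to less than one, and
$$\sum_j\nu_{ij}H_j'\ge\omega^{S+1-i}z_i,\qquad \sum_j\nu_{ij}t_j'\le\omega^{S+1-i}|z_i|+\lambda=t_i'.$$
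So they form a certificate. We also record that
$$H_j'\ge\omega(z_j+d_je_j'). \tag{11}$$

On bounded sets, $w_i'=[z_i]+O(\delta)$, and hence
$$[z_i+d_ie_i']=[z_i]+d_i\Phi([z_i])+O(\delta^2).$$
The standard error bound for Euler's method, applied to each of the finitely many runs, gives $[R_l]=P_l+O(\delta)$. Along the first run it gives
$$[B_i']=E(c_i)+O(\delta),\qquad v_i'=E'(c_i)+O(\delta). \tag{12}$$

The rows $\Gamma_l=R_l-R_0$ are nonnegative, and the vectors $[\Gamma_l]\in\mathcal B$ converge to a basis. Put $\Gamma=K^{-1}\sum_{l=1}^K\Gamma_l$. For large $J$, every $w\in\mathcal B$ therefore equals $[Z]$ for a unique $Z\in\operatorname{span}\{\Gamma_l\}$, and
$$Z\le C\|w\|\,\Gamma \tag{13}$$
with $C$ independent of $J$.

The row $R=R_0+\Gamma$ is an average of end rows. By (11), some nonnegative combination of the $H_j'$, of total weight $1/\omega$, dominates $R$.

*Step 3: the accurate sweep.* Put $\eta=\delta^{3/2}$ and $q=1-\eta$, so that $q^{-J}\to1$. Append $J$ stages, numbered afresh and written without primes. With $B_i=\sum_{j<i}b_je_j$, their rows are
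$$A_i=B_i'+q^{\,i-J}(B_i-B_i')+Z_i+\lambda e_i .$$
Here $Z_i\in\operatorname{span}\{\Gamma_l\}$ is determined by
$$[Z_i]=X_i-q^{\,i-J}[B_i-B_i'],\qquad X_i=E(c_i)-\lambda E'(c_i)-[B_i'].$$
The stage equation reads $w_i=E(c_i)-\lambda E'(c_i)+\lambda\Phi(w_i)$. Its unique solution is $w_i=E(c_i)$. Thus $v_i=E'(c_i)$, and the coordinate at the one-vertex tree gives $t_i=c_i$. Taking $i=J$ shows that the method has order $p$.

At $i=J$, equation (10) gives $[Z_J]=0$, so $Z_J=0$. The last row is therefore $B_J+\lambda e_J\ge0$.

*Step 4: certificates for the accurate sweep.* By (12), $X_i=O(\delta)$ and $X_i-X_{i-1}=O(\delta^2)$. For $i\ge2$, it follows that
$$[Z_i-qZ_{i-1}]=X_i-qX_{i-1}-q^{\,i-J}b_{i-1}(v_{i-1}-v'_{i-1})=O(\delta^2).$$
By (13), $Z_i-qZ_{i-1}\le\eta\Gamma$ for large $J$. Direct subtraction gives
$$\begin{aligned}qH_{i-1}+\eta R-(A_i-\lambda e_i)={}&(q\kappa-q^{\,i-J}b_{i-1})e_{i-1}+(q^{\,i-J}-1)b_{i-1}e'_{i-1}\\&+\eta(B_J'-B_{i-1}')+(\eta\Gamma-Z_i+qZ_{i-1}).\end{aligned}$$
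For large $J$, all four terms are nonnegative.

Give weight $q$ to the preceding stage, and use preliminary stages of total weight $\eta/\omega$ to dominate $\eta R$. The weights sum to $q+\eta/\omega<1$. The preliminary row sums are bounded, so $m_i\ge\delta-O(\eta)>0$. This is a certificate.

For $i=1$, we have $[Z_1]=E(\lambda)-\lambda E'(\lambda)=O(\delta^2)$. If $\lambda=0$, the row is zero and the zero certificate works. Otherwise $\lambda$ is a fixed positive multiple of $\delta$. Then $Z_1\le\eta R$, and the same preliminary weights give $m_1=\lambda-O(\eta)>0$.

*Step 5: cost.* There are $s=S+J\le(2+\gamma)J+K$ stages. Hence
$$\frac{s\kappa}{\tau}\le(2+\gamma)(1+\gamma)+O(\delta).$$
Choose $\gamma$ small and then $J$ large. ∎

### 3.4 Proof of the rate

*Proof of Theorem 1.* Take $\mu=0$ if $L=\infty$. Otherwise take $\mu<1/L$ close to $1/L$. Proposition 3, applied with a smaller $\varepsilon$, gives a block whose step per stage is strictly larger than $(\lambda+1/L)/(2+\varepsilon)$. By Theorem 3(a), it is well defined on $\mathcal F_L$. Since every $\nu_{i0}$ is positive, $T_0=\max_i m_i/\nu_{i0}$ is finite.

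Proposition 2 supplies a method of order $p$ that satisfies (PI) and has diagonal at most $\lambda$. Use part (a) if $\lambda>0$ and part (b) if $\lambda=0$, with a sufficiently small step. Repeat this method until the total step exceeds $T_0$, and call the result the tail.

Now place copies of the block before the tail, one at a time. By Proposition 1(b), each resulting composition satisfies (PI). Each is a lower triangular method of order $p$ with diagonal at most $\lambda$. The tail is fixed, so as the number of copies grows, the step per stage tends to that of the block. A sufficiently large number of copies proves the theorem. ∎

## 4 Limits on the step

*Proof of Theorem 2.* Delete repeated stages, which only decreases $s$. By Theorem 3(b), the method is $(1/L)$-admissible. Induction in (3) shows that every entry of $H$ is at most $\lambda+1/L$. Summing the last row proves the first claim.

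Now let $L=\infty$, and assume order seven and (PI). Then $A_s\ge0$. Call stage $i$ *accurate* if
$$\sum_ka_{ik}t_k^{\,r}=\frac{t_i^{\,r+1}}{r+1}\qquad(r=1,2).$$
Expanding the square and using the conditions of orders five and seven gives
$$\sum_ia_{si}\Big(\sum_ka_{ik}t_k^{\,r}-\frac{t_i^{\,r+1}}{r+1}\Big)^2=0\qquad(r=1,2).$$
So every stage with $a_{si}>0$ is accurate. Since $a_{si}\le\lambda$, there are at least $\tau/\lambda$ accurate stages.

Let $T_i$ be $3\lambda$ times the number of inaccurate stages among the first $i$. With $A_0=0$, define
$$Q_j(T)=\sum_ka_{jk}(T-t_k)^2-T^3/3 .$$
We prove by induction on $i$ that, for $0\le j\le i$,
$$t_j\le T_i,\qquad Q_j(T)\le-\tfrac13(T-t_j)^2(T-T_i)\quad\text{for }T\ge T_i. \tag{14}$$
This holds for $i=0$. It persists when $T_i$ increases, so only $j=i$ needs checking.

Put $\bar t=\sum_j\nu_{ij}t_j\le T_{i-1}$. By (3), $\bar t\le t_i\le\bar t+\lambda$. For $T\ge T_{i-1}$, condition (3), the induction hypothesis and Jensen's inequality give
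$$Q_i(T)\le\sum_{j=0}^{i-1}\nu_{ij}Q_j(T)+\lambda(T-t_i)^2\le-\tfrac13(T-\bar t)^2(T-T_{i-1})+\lambda(T-t_i)^2. \tag{15}$$

If stage $i$ is inaccurate, then $T_i=T_{i-1}+3\lambda\ge t_i$. For $T\ge T_i$ we have $T-\bar t\ge T-t_i\ge0$, so (15) implies (14).

If stage $i$ is accurate, then $Q_i(T)=-(T-t_i)^3/3$. If $t_i>T_{i-1}$, inequality (15) at $T=t_i$ would bound zero by a negative number. Hence $t_i\le T_{i-1}=T_i$, and (14) follows.

Thus $\tau=t_s\le T_s$, and at least $\tau/(3\lambda)$ stages are inaccurate. Adding the two counts gives $s\ge4\tau/(3\lambda)$. ∎

For nonsmooth objectives and each order $p\ge7$, the infimum of $s\lambda/\tau$ over well-defined methods satisfying (PI) therefore lies in $[4/3,2]$. We have not determined its exact value.
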